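# Computing Kitahara–Mizuno's parameter δ for nondegenerate linear programs: a threshold at γ/δ = 2 and near-optimal inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the parameters $\delta$ and $\gamma$ in Kitahara–Mizuno's bound for the simplex algorithm, namely the least and the greatest positive components of the basic feasible solutions. Kuno, Sano and Tsuruda [11] proved that finding $\delta$ is NP-hard. We sharpen their theorem in two ways for nondegenerate linear programs with bounded feasible sets. First, on inputs promised to satisfy $\gamma/\delta\le\rho$, the problem is strongly NP-hard for every fixed $\rho>2$, and solvable in polynomial time for every fixed $\rho<2$. Second, on inputs with $m$ equations, all data in $\{0,\pm1\}$ and $1\le\gamma\le3$, it is NP-hard to approximate $\delta$ within a factor $(cm)^{m/2}$ for any fixed $0<c<1/2$. On the same inputs, every basic feasible solution achieves the factor $3m^{m/2}$.

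**Key words:** Linear programming, simplex algorithm, basic feasible solutions, strong NP-hardness, inapproximability.

## 1 Introduction

Some of the best guarantees for the simplex algorithm depend on the sizes of the components of basic feasible solutions. Ye [13] used such an argument to show that Dantzig's rule is strongly polynomial for Markov decision problems with a fixed discount rate. Kitahara and Mizuno [9] carried it over to linear programs with $m$ equations and $n$ variables. Their bound is polynomial in $m$, $n$ and $\gamma/\delta$, and for nondegenerate problems it bounds the number of iterations. Kuno, Sano and Tsuruda [11] asked whether this bound can be evaluated in advance. They found that $\gamma$ is easy to compute, while $\delta$ is NP-hard to find.

The reduction in [11] starts from PARTITION and needs large coefficients. Its "yes" instances also have a very large ratio $\gamma/\delta$, so that the bound says little about them. Is $\delta$ still hard to find when $\gamma/\delta$ is small? And can we at least estimate its order of magnitude when the data are small? This paper takes up both questions for nondegenerate problems with bounded feasible sets.

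Several neighboring problems are known to be hard. Chandrasekaran, Kabadi and Murty [3] showed that it is NP-complete to detect degeneracy, or a vertex with a prescribed objective value. Fukuda, Liebling and Margot [4] proved strong NP-completeness for both problems. Boros et al. [2] proved that it is NP-hard to recognize 0/1-polyhedra among possibly unbounded integral polyhedra. In view of these results, strong NP-hardness of finding $\delta$ is not surprising by itself. Our contribution is to locate the ratio at which hardness begins, and to determine the best approximation factor up to $2^{O(m)}$ on the class of inputs described below.

In Section 2, we fix the setting and recall the results of [9] and [11]. In Section 3, we consider inputs promised to satisfy $\gamma/\delta\le\rho$ for a constant $\rho$. We give a polynomial-time algorithm for $\rho<2$ and prove strong NP-hardness for $\rho>2$; the case $\rho=2$ remains open. In Section 4, we consider data in $\{0,\pm1\}$ with $1\le\gamma\le3$. For fixed $\varepsilon>0$ and $0<c<1/2$, we show that it is NP-hard to distinguish $\delta\ge m^{-\varepsilon}$ from $\delta\le(cm)^{-m/2}$, whereas $\delta\ge m^{-m/2}$ always holds.

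## 2 Basic feasible solutions of nondegenerate linear programs

We deal with linear programs whose feasible set is
$$P=\{\mathbf x\in\mathbb R^n\mid A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\tag{1}$$
where $A=[\mathbf a_1,\dots,\mathbf a_n]\in\mathbb Z^{m\times n}$ has rank $m$ and $\mathbf b\in\mathbb Z^m$. As in [11], $P$ is always assumed to be nonempty and bounded. Its vertices are the basic feasible solutions, and $\delta$ and $\gamma$ are the least and the greatest of their positive components. We call $(A,\mathbf b)$ *nondegenerate* if every vertex has exactly $m$ positive components. The supports of the vertices are then precisely the feasible bases.

**PIVOTING AND FACES**

We use two standard facts about nondegenerate systems.

First, any nonbasic variable $x_s$ can *enter* the basis at a vertex. Increasing $x_s$, with the other nonbasic variables kept at zero, leads along an edge to another vertex. There $x_s$ is positive, and exactly one of the old basic variables has become zero. That variable is said to *leave*.

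Second, if an index set $S$ contains a feasible basis, then
$$P(S)=\{\mathbf x\in P\mid x_j=0\text{ for all }j\notin S\}$$
is a face of dimension $|S|-m$. For $|S|=m+2$ it is a polygon, whose sides are the nonempty sets $P(S\setminus\{r\})$ with $r\in S$. At each vertex of this polygon exactly two variables indexed by $S$ vanish. Two distinct vertices are adjacent if and only if they share one of these vanishing variables.

**THE RESULTS OF KITAHARA–MIZUNO [9] AND KUNO–SANO–TSURUDA [11]**

By [9], the number of different vertices visited under Dantzig's rule or the largest improvement rule is at most
$$U=n\left\lceil\frac{m\gamma}{\delta}\log\frac{m\gamma}{\delta}\right\rceil.\tag{2}$$
An optimal vertex of a linear program over $P$, or over a nonempty face of $P$, can be found in polynomial time [12]. As observed in [11], maximizing each variable in turn therefore yields $\gamma$. The other parameter leads to the following problem.

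> **FINDING $\delta$**
> INPUT: An integer matrix $A$ and an integer vector $\mathbf b$ as in (1).
> OUTPUT: A vertex of $P$ having a component equal to $\delta$.

**Theorem 2.1** ([11], Theorem 3.1) *FINDING $\delta$ is NP-hard.*

The proof in [11] cuts a cube with a hyperplane that narrowly misses a vertex when the answer to PARTITION is "yes". We borrow this idea, and apply it to a deformed cube in the spirit of Klee and Minty [10].

## 3 How the ratio of γ to δ governs the complexity

**COMPUTATION OF δ WHEN THE RATIO IS BELOW TWO**

Throughout this subsection, $(A,\mathbf b)$ is nondegenerate and $\gamma/\delta\le\rho<2$. For the analysis only, we scale $\mathbf b$ so that $\delta=1$. Every positive component of a vertex then lies in $[1,\rho]$. We will show that $\delta$ is the minimum of one variable over one of polynomially many faces.

Call two distinct indices $i$ and $j$ *twins* if no vertex has both $x_i>0$ and $x_j>0$.

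**Lemma 3.1** *Being equal or twins is an equivalence relation. Distinct indices $i$ and $j$ are twins if and only if $\max\{x_i+x_j\mid\mathbf x\in P\}\le\gamma$.*

*Proof.* Let $i$ and $i'$ be distinct twins of $j$, and suppose that $x_i$ and $x_{i'}$ are both positive at some vertex. Then $x_j$ is nonbasic there. When it enters, only one variable leaves, so $x_j$ becomes positive together with $x_i$ or $x_{i'}$. This contradiction proves transitivity.

If $i$ and $j$ are twins, then $x_i+x_j\le\gamma$ at every vertex. Otherwise some vertex has $x_i+x_j\ge2\delta>\gamma$. ∎

We refer to the equivalence classes as *twin classes*.

**Lemma 3.2** *Every two-dimensional face of $P$ has at most five vertices.*

*Proof.* Among the triangles formed by three consecutive vertices of the face, take one of least area. Choose affine coordinates in which its vertices are, in order, $(0,1)$, $(0,0)$ and $(1,0)$. The least area is then $1/2$.

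Consider the vertices off the side joining $(0,0)$ and $(1,0)$. By convexity, their least second coordinate is attained at one of the two vertices next to this side. One of these is $(0,1)$. The other forms a consecutive triple with $(0,0)$ and $(1,0)$, so its second coordinate is at least $1$. Moreover, the second coordinate is a positive multiple of a variable $x_r$ that vanishes on this side. As it equals $1$ at $(0,1)$, it is at most $\rho$ at every vertex.

The same reasoning applies to the first coordinate. Hence all vertices other than the chosen three lie in $[1,\rho]^2$. If the face had six or more vertices, three consecutive ones would lie in this square. Their triangle would have area at most $(\rho-1)^2/2<1/2$, a contradiction. ∎

Call a pair $(C,T)$ of disjoint index sets a *bundle* if $T\ne\emptyset$ and $C\cup\{i\}$ is a feasible basis for each $i\in T$. Let $\mathbf v^i$ be the vertex with this basis, and call $t_i=v^i_i\in[1,\rho]$ the *height* of $i$.

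Since $\mathbf b$ is not spanned by the $m-1$ columns indexed by $C$, there is a unique vector $\boldsymbol\pi$ with
$$\boldsymbol\pi^{\mathsf T}\mathbf b=1,\qquad \boldsymbol\pi^{\mathsf T}\mathbf a_r=0\quad(r\in C).$$
From $A\mathbf v^i=\mathbf b$ we get $\boldsymbol\pi^{\mathsf T}\mathbf a_i=1/t_i$ for $i\in T$. Writing $\alpha_s=-\boldsymbol\pi^{\mathsf T}\mathbf a_s$, we obtain
$$\sum_{i\in T}\frac{x_i}{t_i}=1+\sum_{s\notin C\cup T}\alpha_sx_s\qquad\text{for all }\mathbf x\in P.\tag{3}$$

**Lemma 3.3** *Let $(C,T)$ be a bundle, and let $s\notin C\cup T$ satisfy $\alpha=\alpha_s>0$. For $i\in T$, let $x_s$ enter at $\mathbf v^i$. Denote the resulting vertex by $\mathbf w^i$ and the leaving index by $r(i)$. Then:*

*(a) $r(i)\in C$ and $w^i_i\ge(1+\alpha)t_i$ for each $i\in T$;*

*(b) if $r(\cdot)$ is not constant on $T$, then $\alpha>(2-\rho)/2$;*

*(c) $r(\cdot)$ takes at most two values on $T$.*

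*Proof.* On the edge from $\mathbf v^i$ to $\mathbf w^i$, equation (3) reads $x_i=t_i(1+\alpha x_s)$. Thus $x_i$ does not leave, and (a) follows from $w^i_s\ge1$.

In particular, $(1+\alpha)t_i\le\rho$, and so $\alpha<1$. Suppose that a vertex of $P(C\cup T\cup\{s\})$ has $\nu$ positive components indexed by $T$. Then (3) gives
$$\frac{\nu(1+\alpha)}{\rho}\le1+\alpha\rho.\tag{4}$$
For $\nu\ge3$ this would imply $3(1+\alpha)<2+4\alpha$, that is, $\alpha>1$. Therefore
$$\nu\le2\quad\text{at every vertex of }P(C\cup T\cup\{s\}).\tag{5}$$

Now let $r(i)\ne r(j)$, and consider the polygon $G_{ij}=P(C\cup\{i,j,s\})$. It has the consecutive vertices $\mathbf w^i,\mathbf v^i,\mathbf v^j,\mathbf w^j$. Their vanishing variables are indexed, respectively, by
$$\{r(i),j\},\qquad\{j,s\},\qquad\{s,i\},\qquad\{i,r(j)\}.$$
The first and last sets are disjoint, so $\mathbf w^i$ and $\mathbf w^j$ are not adjacent. By Lemma 3.2, $G_{ij}$ has exactly one further vertex $\mathbf w^{ij}$. It is adjacent to both $\mathbf w^i$ and $\mathbf w^j$, and hence its vanishing variables are $x_{r(i)}$ and $x_{r(j)}$. It is the only vertex of $G_{ij}$ at which both $x_i$ and $x_j$ are positive. Applying (4) with $\nu=2$, we get
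$$2-\rho\le\alpha(\rho^2-2)<2\alpha,$$
which proves (b).

Finally, suppose that three members of $T$, say $1,2,3$, have distinct leaving indices. Let $x_3$ enter at $\mathbf w^{12}$. The resulting vertex $\mathbf w$ lies in $P(C\cup\{1,2,3,s\})$, and satisfies $w_3>0$ and $w_{r(1)}=w_{r(2)}=0$. By (5), the leaving variable is $x_1$ or $x_2$; by symmetry, assume it is $x_1$. Then $\mathbf w$ is a vertex of $G_{23}$ with $w_2,w_3>0$, so $\mathbf w=\mathbf w^{23}$. However, $x_{r(1)}$ is positive at $\mathbf w^{23}$, because $r(1)\in C\setminus\{r(2),r(3)\}$. This contradiction proves (c). ∎

Let us put
$$K=\left\lfloor4^{1/(2-\rho)}\right\rfloor.$$

**Lemma 3.4** *For every bundle $(C,T)$, the set $T$ meets at most $K$ twin classes.*

*Proof.* Keeping one index from each class that $T$ meets, we may assume that $T$ contains no twins. We must show that $|T|\le K$.

Suppose $|T|\ge2$. Then some vertex has two positive components indexed by $T$. At that vertex the left-hand side of (3) is at least $2/\rho>1$, so some $\alpha_s$ is positive. Apply Lemma 3.3 to such an $s$, and let $r$ be a most frequent value of $r(\cdot)$. Replace $(C,T)$ by the bundle
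$$C'=(C\setminus\{r\})\cup\{s\},\qquad T'=\{i\in T\mid r(i)=r\}.$$
By that lemma, $|T'|\ge|T|/2$, and the height of every index in $T'$ strictly increases. If $T'\ne T$, each of these heights is multiplied by more than $1+(2-\rho)/2$.

Repeat this step as long as at least two indices remain. No bundle occurs twice, since the heights increase. The process therefore ends with a single index. Let $\sigma$ be the number of steps in which the set shrinks. The height of the surviving index stays in $[1,\rho]$, so
$$1+\sigma\,\frac{2-\rho}{2}\le\left(1+\frac{2-\rho}{2}\right)^{\sigma}\le\rho<2.$$
Hence $\sigma<2/(2-\rho)$, and the original set had at most $2^\sigma\le K$ members. ∎

**Theorem 3.5** *Fix $\rho$ with $1\le\rho<2$. On nondegenerate inputs with $\gamma/\delta\le\rho$, FINDING $\delta$ can be solved in polynomial time, by solving $O(n^K)$ linear programs.*

*Proof.* Consider the following algorithm, which does not need to know the scaling of $\mathbf b$.

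1. Compute $\gamma$, and determine the twin classes by Lemma 3.1.
2. For each index $j$ and each union $T\ni j$ of at most $K$ twin classes, find an optimal vertex, if any, of
$$\text{minimize } x_j\quad\text{subject to }\ \mathbf x\in P,\quad x_i=0\ \ (i\in T\setminus\{j\}).\tag{6}$$
3. Among the problems (6) with a positive optimal value, choose one with the least value, and output its optimal vertex.

There are at most $n^K$ problems (6), since each is specified by $j$ and $K-1$ further indices, with repetition allowed. Every positive optimal value is a component of a vertex of $P$, and so is at least $\delta$. It remains to find a problem (6) with value $\delta=1$.

Take a vertex $\mathbf u$ with $u_j=1$, and write its basis as $C\cup\{j\}$ with $j\notin C$. Let $\boldsymbol\pi$ be the vector associated with the bundle $(C,\{j\})$, and put
$$T=\{i\mid\boldsymbol\pi^{\mathsf T}\mathbf a_i>0\}.$$
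This set contains $j$ and is disjoint from $C$. If $i\in T\setminus\{j\}$ and $x_i$ enters at $\mathbf u$, then $x_j=1-(\boldsymbol\pi^{\mathsf T}\mathbf a_i)x_i$ falls below $\delta$. It must therefore be zero at the new vertex. Hence $(C,T)$ is a bundle.

Next, let $i'$ be a twin of some $i\in T$. Then $x_{i'}$ is nonbasic at $\mathbf v^i$, and when it enters, $x_i$ must leave. Thus $C\cup\{i'\}$ is a feasible basis. This implies $\boldsymbol\pi^{\mathsf T}\mathbf a_{i'}>0$, that is, $i'\in T$. Consequently $T$ is a union of twin classes, and by Lemma 3.4 their number is at most $K$.

The pair $(j,T)$ is therefore examined in Step 2. By the definition of $T$, all $\alpha_s$ in (3) are nonnegative. Hence $x_j\ge1$ on the feasible set of (6), and $\mathbf u$ attains this value. ∎

**COMPUTATION OF δ WHEN THE RATIO MAY EXCEED TWO**

Both of our hardness results start from the following NP-complete problem ([5, problem GT24]; see also [7]). We write $[N]=\{1,\dots,N\}$.

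> **BALANCED BICLIQUE**
> INSTANCE: A bipartite graph with edge set $E\subseteq[N]\times[N]$, and an integer $k\ge1$.
> QUESTION: Are there $X,Y\subseteq[N]$ with $|X|=|Y|=k$ and $X\times Y\subseteq E$?

By adding isolated nodes, we may assume $N>2k$. Define
$$e(X,Y)=|E\cap(X\times Y)|,\qquad e^*=\max\{e(X,Y)\mid |X|+|Y|=2k\}.$$
Since $e(X,Y)\le|X||Y|$, we have $e^*\le k^2$, with equality if and only if the answer is "yes".

Given an integer $M\ge4N^2$ and a number $\theta$ with $k^2/M<\theta\le1/2$, put $\mu=N^2/M$ and consider the system
$$
\begin{aligned}
&x_i+x'_i=1, && i\in[N],\\
&y_j+y'_j=1+\frac1M\sum_{i:(i,j)\in E}x_i, && j\in[N],\\
&\sum_{i\in[N]}x_i+\sum_{j\in[N]}y_j=2k+\theta,\\
&\mathbf x,\mathbf x',\mathbf y,\mathbf y'\ge\mathbf 0.
\end{aligned}\tag{7}
$$
Its $2N+1$ equations are linearly independent, and every variable is at most $1+\mu$ on the feasible set.

**Lemma 3.6** *The system (7) is feasible and nondegenerate. At each vertex, exactly one of the pairs $(x_i,x'_i)$, $(y_j,y'_j)$ has two positive members. Call the unprimed member of this pair critical. Then:*

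*(a) for some integers $0\le e\le e^*$ and $0\le d\le N$, the critical component is*
$$y_j=\theta-\frac eM\qquad\text{or}\qquad x_i=\frac{\theta-e/M}{1+d/M};$$

*(b) every other positive component is at least $1/2$;*

*(c) some vertex has the critical component $y_j=\theta-e^*/M$.*

*Proof.* Let $Q$ be the polytope obtained from (7) by dropping the last equation, and let $f$ be the left-hand side of that equation. For $X,Y\subseteq[N]$, there is a unique point $\mathbf p(X,Y)\in Q$ with one positive member in each pair, such that $x_i>0$ exactly for $i\in X$ and $y_j>0$ exactly for $j\in Y$. At this point,
$$f=|X|+|Y|+e(X,Y)/M.$$
If $|X|+|Y|\le2k$, then $e(X,Y)\le k^2$, and so $f<2k+\theta$. If $|X|+|Y|\ge2k+1$, then $f>2k+\theta$. In particular, no point $\mathbf p(X,Y)$ satisfies (7).

A vertex of (7) has at most $2N+1$ positive components, and at least one in each pair. As it is not of the form $\mathbf p(X,Y)$, exactly one pair has two positive members. This proves nondegeneracy.

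Fixing the zero components of this vertex leaves a segment of $Q$. For suitable $X$ and $Y$, it joins $\mathbf p(X,Y)$ to $\mathbf p(X,Y\cup\{j\})$ or to $\mathbf p(X\cup\{i\},Y)$, according as $y_j$ or $x_i$ is critical. Since $f$ crosses $2k+\theta$ on the segment, we have $|X|+|Y|=2k$. Along the segment, $f$ equals
$$2k+\frac{e(X,Y)}M+y_j\qquad\text{or}\qquad 2k+\frac{e(X,Y)}M+\left(1+\frac{e(\{i\},Y)}M\right)x_i,$$
respectively. This gives (a). The critical component is at most $1/2$ and each pair sums to at least $1$, which gives (b).

For (c), take $(X,Y)$ attaining $e^*$, and choose $j\notin Y$; this is possible because $N>2k$. The segment from $\mathbf p(X,Y)$ to $\mathbf p(X,Y\cup\{j\})$ is a face of $Q$, and it meets the hyperplane $f=2k+\theta$ in a single point. That point is the required vertex. ∎

**Theorem 3.7** *Fix $\rho>2$. FINDING $\delta$ is strongly NP-hard on nondegenerate inputs with $\gamma/\delta\le\rho$.*

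*Proof.* Choose an integer $L\ge8$, depending only on $\rho$, such that $\mu=1/L$ satisfies
$$\frac{1+\mu}{(1-4\mu)(1/2-\mu)}\le\rho.\tag{8}$$
Form (7) with $M=LN^2$ and $\theta=1/2$. Then change variables from $y_j$ to $\hat y_j=(1-4\mu)y_j$ for all $j$, leaving the other variables as they are. This preserves nondegeneracy.

By Lemma 3.6, a critical $\hat y_j$ is at most $1/2-2\mu$. A critical $x_i$ is at least
$$\frac{1/2-\mu}{1+\mu}\ge\frac12-2\mu,$$
and every other positive component is at least $(1-4\mu)/2=1/2-2\mu$. Hence $\delta$ is attained by a critical $\hat y_j$. Parts (a) and (c) of the lemma give
$$\delta=(1-4\mu)\left(\frac12-\frac{e^*}M\right).$$
Since $e^*/M\le\mu$ and $\gamma\le1+\mu$, inequality (8) shows that $\gamma/\delta\le\rho$.

After multiplying the equations by $2(L-4)M$, all data are integers bounded by a polynomial in $N$. The output of FINDING $\delta$ determines $e^*$, and so decides BALANCED BICLIQUE. ∎

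By (2), the simplex algorithm optimizes any linear function over these systems in $O(nm\log m)$ iterations from any vertex. Thus $\delta$ is hard to find even where the bound is already known up to a constant factor.

## 4 How closely δ can be approximated

We now drop the bound on $\gamma/\delta$ and restrict the data instead. Let $\mathcal C$ be the class of nondegenerate inputs (1) with $1\le\gamma\le3$ in which all entries of $A$ and $\mathbf b$ belong to $\{0,\pm1\}$.

By Cramer's rule, a positive component of a vertex with basis matrix $B$ is at least $1/|\det B|$. Hadamard's inequality therefore gives
$$m^{-m/2}\le\delta\le3\qquad\text{on }\mathcal C.\tag{9}$$
We show that it is hard to tell near which end of this range $\delta$ lies. Numbers of magnitude $m^{\pm(1/2-o(1))m}$ were obtained from Hadamard matrices by Håstad [6] and by Alon and Vũ [1]. We use a direct construction of this kind, arranged so that every auxiliary variable stays between $2/3$ and $3$.

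**Theorem 4.1** *Fix $\varepsilon>0$ and $0<c<1/2$. For inputs in $\mathcal C$, it is NP-hard to distinguish between*
$$\text{(i)}\ \ \delta\ge m^{-\varepsilon}\qquad\text{and}\qquad\text{(ii)}\ \ \delta\le(cm)^{-m/2}.$$

*Proof.* Take an instance of BALANCED BICLIQUE with $N>2k$, and put $M=4N^2$. Let $h$ be the least power of $4$ such that
$$h\ge\max\{(4NM)^2,\ (2M)^{\lceil1/\varepsilon\rceil},\ h_0\},$$
where $h_0$ is a sufficiently large constant. Thus $h$ is polynomial in $N$.

Consider (7) with $\theta=k^2/M+h^{-h}$, which lies in the permitted range. Lemma 3.6 gives two cases.

- If the answer is "yes", then $e^*=k^2$, and some vertex has a component equal to $h^{-h}$.
- If the answer is "no", then $e^*\le k^2-1$, and every positive component of every vertex is at least $1/(2M)$.

We convert this system into a member of $\mathcal C$ in three steps.

*Step 1: generating $h^{-h}$.* Let $J$ be the $4\times4$ all-ones matrix, and let $H$ be the Kronecker power of $J-2I$ of order $h$. The matrix $J-2I$ has entries $\pm1$, row sums $2$ and square $4I$. Hence $H$ has entries $\pm1$, and
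$$H\mathbf 1=\sqrt h\,\mathbf 1,\qquad H^2=hI,$$
where $\mathbf 1$ is the all-ones vector. Add variables $\mathbf z,\mathbf w\in\mathbb R^h$ and the $2h$ equations
$$
\begin{aligned}
H\mathbf z-\mathbf w&=(\sqrt h-1)\mathbf 1,\\
(H\mathbf w)_1&=\sqrt h+1,\\
(H\mathbf w)_i-z_{i-1}&=\sqrt h-1,\qquad i=2,\dots,h.
\end{aligned}\tag{10}
$$
In terms of $\tilde{\mathbf z}=\mathbf z-\mathbf 1$ and $\tilde{\mathbf w}=\mathbf w-\mathbf 1$, these are equivalent to
$$\tilde{\mathbf w}=H\tilde{\mathbf z},\qquad h\tilde z_1=1,\qquad h\tilde z_i=\tilde z_{i-1}\quad(i\ge2).$$
So (10) has a unique solution, in which $z_i=1+h^{-i}$ and $|w_i-1|\le1/(h-1)\le1/3$. Using $z_h=1+h^{-h}$, we rewrite the second and third lines of (7) as
$$
\begin{aligned}
My_j+My'_j-\sum_{i:(i,j)\in E}x_i&=M,\qquad j\in[N],\\
\sum_{i\in[N]}Mx_i+\sum_{j\in[N]}My_j-Mz_h&=(2k-1)M+k^2.
\end{aligned}\tag{11}
$$

*Step 2: removing the coefficient $M$.* Let $\xi$ be any of the $3N+1$ variables $x_i$, $y_j$, $y'_j$, $z_h$. Add variables $\xi^{(1)},\dots,\xi^{(M)}$ and the equations
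$$\xi^{(t)}-\xi=1,\qquad t=1,\dots,M.$$
The shift by $1$ keeps these copies positive even when $\xi=0$. Replace each term $M\xi$ in (11) by $\sum_t\xi^{(t)}-M$, and move the constants to the right.

All coefficients are now in $\{0,\pm1\}$. The right-hand sides of (11) become $3M$ and $(2k+2N-2)M+k^2$, both at most $4NM\le\sqrt h$. Thus every right-hand side in the system is an integer between $1$ and $\sqrt h+1$.

*Step 3: reducing the right-hand sides.* Add variables $u_t$ and equations $u_t=1$ for $t=1,\dots,\sqrt h+1$. In each earlier equation with right-hand side $\beta$, subtract $u_1+\dots+u_\beta$ on the left and replace $\beta$ by $0$.

Require all variables to be nonnegative. The resulting system has data in $\{0,\pm1\}$ and is constructed in polynomial time. Each added variable is an affine function of the variables of (7), with values in $[2/3,3]$ on the feasible set of (7). Hence the two feasible sets are affinely isomorphic, and their vertices correspond.

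We added equally many variables and equations. Every vertex therefore has exactly $m$ positive components, where $m$ is the final number of equations. The columns in the support of a vertex are linearly independent, so the matrix has rank $m$ and the system is nondegenerate. Since also $1\le\gamma\le3$, it belongs to $\mathcal C$.

The number of equations is
$$m=2h+(2N+1)+(3N+1)M+\sqrt h+1,$$
so that $2h\le m\le2h+2\sqrt h+1$. If the answer is "no", then
$$\delta\ge\frac1{2M}\ge h^{-\varepsilon}\ge m^{-\varepsilon}.$$
If the answer is "yes", then
$$\log\frac1\delta\ \ge\ h\log h\ =\ \frac m2\log\frac m2-O(\sqrt m\log m)\ \ge\ \frac m2\log(cm).$$
The last inequality holds for large enough $h_0$, because $c<1/2$. ∎

To *approximate $\delta$ within a factor $F$* means to output a number in $[\delta,F\delta]$.

**Corollary 4.2** *On $\mathcal C$, the value $\delta$ can be approximated within a factor $3m^{m/2}$ in polynomial time. For every fixed $0<c<1/2$, approximating it within a factor $(cm)^{m/2}$ is NP-hard.*

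*Proof.* By (9), any positive component of any vertex achieves the first factor.

For the second claim, apply the reduction of Theorem 4.1 with $\varepsilon=1$ and a constant $c'\in(c,1/2)$. Take $h_0$ so large that $(c/c')^{m/2}<1/m$. An approximation within $(cm)^{m/2}$ is then at least $1/m$ in case (i), and less than $1/m$ in case (ii). ∎

The bound (2) is $O(nm^{1+\varepsilon}\log m)$ in case (i) of Theorem 4.1, and at least $(cm)^{m/2}$ in case (ii). Unless P = NP, no polynomial-time test can separate these two situations, even for nondegenerate problems with data in $\{0,\pm1\}$.

Some questions remain. Theorems 3.5 and 3.7 leave out the single value $\rho=2$, and the exponent $K$ grows without bound as $\rho$ approaches $2$. The algorithm of Theorem 3.5 relies on nondegeneracy and on the promise $\gamma/\delta\le\rho$, and it verifies neither. It would be useful to know whether this promise can also be checked in polynomial time for $\rho<2$.
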